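\documentclass{article}
\usepackage{geometry,times,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem*{Theorem*}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathcal N}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Crit}{\mathrm{Crit}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}

\title{Method of Moments in the Worst Case --\\
Learning two-layer generators without genericity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generator that wins against all low-degree polynomial discriminators has matched the low-order moments of its target. Li and Dou argued that a two-layer generator with a constant number of neurons per output has then learned the target, provided that the target is randomly perturbed and that a certain generic condition holds. We show that this condition fails whenever an output has two or more neurons, and we prove a theorem that does without it. For every polynomial activation of degree at least three with simple critical points and distinct critical values, moments of bounded order of pairs of outputs suffice to learn \emph{every} well-conditioned target. No randomness of the target is needed. With $d$ inputs and $D$ outputs, a polynomial-time algorithm reaches Wasserstein error $\varepsilon$ from $\tilde O(\min(d,D)D^2/\varepsilon^4)$ samples, where Li and Dou state $\tilde O(d^{16}D^2/\varepsilon^4)$. For the odd powers $z^p$ we prove the same bound under their smoothing of the weights, and also under deterministic conditions on the directions.
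\end{abstract}

\section{Introduction}

A Generative Adversarial Network \cite{gan,wgan} trains a generator $G:\R^d\to\R^D$ until no discriminator in a given class can tell $G(\omega)$, $\omega\sim\N(0,I_d)$, from the data. If the discriminators are polynomials of low degree, the generator wins exactly when it matches the low-order moments of the data. Li and Dou \cite{LD} proposed this as a model of the early phase of training. They studied targets in which each output is a weighted sum of $r$ neurons with a polynomial activation.

Their main theorem asserts that moment matching learns such a target in Wasserstein distance. Some of its assumptions are deterministic: the neurons of one output are orthonormal and have separated weights, and the neurons of any two outputs are linearly independent. The theorem also needs randomly perturbed weights, and its proof takes the directions to be Haar distributed. Finally, it assumes a \emph{generic condition}, namely that a certain determinant is a nonzero polynomial. This determinant turns out to vanish identically for all $r\ge2$ (Proposition~\ref{prop:ce}). The best unconditional result that we know of, by Chen, Li, Li and Zhang \cite{CLLZ}, needs random perturbations too. For an activation of odd degree $p$ it also needs $D\ge d^{\Omega(pr)}$ outputs. This leaves the following question.
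\begin{center}
\emph{Does matching boundedly many moments learn every well-conditioned two-layer generator,\\ however many inputs and outputs it has?}
\end{center}
We answer yes for almost all polynomial activations.

\begin{Theorem*}[Main, sketched]
Fix $r$ and a polynomial activation of degree at least three with simple critical points and distinct critical values. Let $G^*$ and $G$ satisfy the deterministic assumptions above, with fixed conditioning. If the first $O(1)$ moments of each pair of outputs agree up to $\eta$, then the two output distributions are at Wasserstein distance $O(\min(d,D)^{1/4}\sqrt{D\eta})$. A generator within distance $\varepsilon$ of $G^*$ can be found in polynomial time from $\tilde O(\min(d,D)D^2/\varepsilon^4)$ samples.
\end{Theorem*}

The hidden constants are polynomial in the conditioning. Orthogonality can be exchanged for an explicit condition on the weights. The odd powers $z^p$, which are the main example in \cite{LD}, have a degenerate critical point, and we treat them by a second argument.

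\section{Related works}

\paragraph{Learning generators}
Generators with one neuron per output are learned in \cite{WDS,LLDD}. Like \cite{WDS,LD}, we estimate the Gram matrix of the directions one pair of outputs at a time. Chen, Li, Li and Zhang \cite{CLLZ} learn smoothed homogeneous quadratic generators with $d=\tilde O(\sqrt D)$, and smoothed rank-$r$ homogeneous generators of odd degree $p$ with $d=\tilde O(D^{c/(pr)})$. In that range they need neither orthogonality nor Gaussian inputs, so our theorem does not contain theirs. Ours applies to worst-case targets, to inhomogeneous activations, and to all $d\ge 2r$ and $D\ge2$. Computational lower bounds for unrestricted ReLU generators appear in \cite{CLL,CLLM}.

\paragraph{Identifiability of Gaussian polynomials}
The law of a polynomial of a Gaussian vector need not determine the polynomial up to rotation \cite{Gru}. Assaad \cite{Ass} recovers the polynomial from its moments at several correlated inputs, and relates those moments to oscillatory integrals. Independent samples do not give access to such moments.

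\paragraph{Method of Moments}
Belkin and Sinha \cite{BS} pass from identifiability to polynomial sample complexity by the Hilbert basis theorem and real algebraic geometry. We follow their scheme and add tangent directions, which makes the bound linear in the moment error. Our main work is the identifiability itself. It uses the classical thimble decomposition and reduction of exponential integrals (see \cite{Pham}), coefficient asymptotics for divergent series in the manner of Bender \cite{Ben}, and the uniqueness of covariance selection \cite{Dem}. The cycles in Proposition~\ref{prop:cycle} are modelled on the sign ambiguity in learning determinantal point processes \cite{UBMR}.

\section{Preliminary}

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm. The coefficient of a monomial $x^{\mathbf j}$ in a power series $F$ is $[x^{\mathbf j}]F$. We write $W_2(G,G^*)$ for the Wasserstein-2 distance between $G_\#\N(0,I_d)$ and $G^*_\#\N(0,I_d)$. It dominates the distance $W_1$ used in \cite{LD}.

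\paragraph{Our Model}
Let $h$ be a known real polynomial of degree $p\ge3$, and let $D\ge2$ and $d\ge2r$. A generator has the form
\[
G_k(\omega)=\sum_{a=1}^r\alpha_{k,a}\,h(v_{k,a}\cdot\omega),\qquad k\in[D],\quad \|v_{k,a}\|=1 .
\]
Put $V_k=(v_{k,1},\dots,v_{k,r})$ and $V=(V_1,\dots,V_D)$. Stars mark the parameters of the target. Throughout, $0<\tau,\sigma\le1\le\A$.

\begin{Definition}
A generator is \emph{robust} if its neurons can be, and are, ordered so that for all $k\ne l$ and $a<r$,
\[
\alpha_{k,1}\ge\tau,\qquad \alpha_{k,a+1}-\alpha_{k,a}\ge\tau,\qquad \alpha_{k,r}\le\A,\qquad \sigma_{\min}((V_k,V_l))\ge\sigma .
\]
It is \emph{orthonormal} if $V_k^TV_k=I_r$ for all $k$.
\end{Definition}
These are the deterministic assumptions of \cite{LD}. Let $\Crit$ be the set of complex roots of $h'$.

\begin{Definition}
The activation $h$ is \emph{Morse} if $h(\Crit)$ has $p-1$ elements. A generator is then \emph{non-resonant} if $|\sum_a\alpha_{k,a}(h(c_a)-h(c'_a))|\ge\tau$ for all $k$ and all distinct $c,c'\in\Crit^r$.
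\end{Definition}
Every $z^p+bz$ with $b\neq0$ is Morse, and so is every cubic not of the form $a(z-z_0)^3+b$. For any $h$, the polynomial $h(z)+bz$ is Morse for all but finitely many $b$: its critical values are algebraic functions of $b$ whose derivatives, the critical points, are distinct.

Our discriminators are the monomials in two outputs. Their best advantage is
\[
\err_q(G,G^*)=\max_{k\ne l}\ \max_{i+j\le q}\big|\E\,G_k^iG_l^j-\E\,(G_k^*)^i(G_l^*)^j\big| .
\]

\section{Statement of the main result}

Let $\bar d=\min(d,D)$, and let $\lambda\ge0$ be the least eigenvalue of $V^*V^{*T}$.

\begin{Theorem}[Main]\label{thm:main}
There are constants $q=q(p,r)$ and $K=K(h,r)$ for which the following holds with $L=(2\A/(\tau\sigma))^K$. Let $0<\varepsilon,\eta,\delta<1$. Let the class $\mathcal G$ and the target $G^*\in\mathcal G$ be as in one of these cases.
\begin{enumerate}
\item[(I)] $h$ is Morse, and $\mathcal G$ consists of all robust orthonormal generators.
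\item[(II)] $h$ is Morse, and $\mathcal G$ consists of all robust non-resonant generators.
\item[(III)] $h=z^p$ with $p$ odd, and $\mathcal G$ consists of all robust orthonormal generators. Each matrix $P=V_k^{*T}V_l^*$, $k<l$, satisfies $\sigma_{\min}(P)\ge\sigma$ or $\|P\|\le1/L$.
\item[(IV)] $h$ and $\mathcal G$ are as in (III), with no condition on $P$. The directions of $G^*$ are fixed, and its weights are then drawn independently from Gaussians with variance $\sigma^2$ and means in $[-\A,\A]$. In this case $L$ is replaced by $L\delta^{-K}$, and the conclusions hold on the event $G^*\in\mathcal G$ outside an event of probability $D^2\delta$.
\end{enumerate}
Then:
\begin{enumerate}
\item[(a)] Every $G\in\mathcal G$ with $\err_q(G,G^*)\le\eta$ satisfies
\begin{equation}\label{eq:main}
W_2(G,G^*)\le L\min\big\{\bar d^{1/4}\sqrt{D\eta},\ D\eta/\sqrt\lambda\big\}.
\end{equation}
\item[(b)] Given $h,r,d,\tau,\A,\sigma$ and
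\[
N\ge L\,D^2\log(D/\delta)\,\min\big\{\bar d/\varepsilon^4,\ 1/(\lambda\varepsilon^2)\big\}
\]
samples from the target, an algorithm using $\poly(N,d,D)$ arithmetic operations returns a generator $G$ with $W_2(G,G^*)\le\varepsilon$, with probability at least $1-\delta$.
\end{enumerate}
\end{Theorem}

Cases (I)--(III) involve no randomness of the target. Case (IV) is the setting of \cite{LD} for odd powers, without the generic condition and without Haar directions. In all cases the factor $d^{16}$ of \cite[Theorem 5]{LD} becomes $\min(d,D)$. If the directions are well spread, so that $\lambda$ has order $D/d$, then $\tilde O(dD/\varepsilon^2)$ samples suffice. This is the number of parameters divided by $\varepsilon^2$.

Part (a) also applies to empirical moments. Each $G_k^iG_l^j$ is a polynomial of degree at most $pq$ in $\omega$ with polynomially bounded coefficients. By Chebyshev's inequality for the monomials in $\omega$, its empirical mean over $\poly(d,\A,1/\eta,1/\delta)$ inputs is accurate to $\eta$ for all $G\in\mathcal G$ at once, with probability $1-\delta$.

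\paragraph{Why the generic condition has to go}
Let $Q=\sum_a\lambda_a\omega_a^p$. The $p$-generic condition \cite[Definitions 2 and 3]{LD} concerns the square matrix with entries $\E[P_iQ^{2j-1}]$, where $P_i$ runs over the monomials in $\omega_1,\dots,\omega_r$ of odd degree at most $p$. It asks that the determinant be a nonzero polynomial in $\lambda_1,\dots,\lambda_r$. A numerical verification is reported there, but the condition as defined cannot hold.

\begin{Proposition}\label{prop:ce}
The $p$-generic condition fails for all $p\ge2$ and $r\ge2$.
\end{Proposition}

Some restrictions on the weights and on the activation are unavoidable.

\begin{Proposition}\label{prop:cycle}
In each of the following settings, and for every $q$, there are two orthonormal generators with $\sigma_{\min}((V_k,V_l))\ge1/2$ that have different laws and the same moments up to order $q$:
(i) $h$ is arbitrary, $r=2$, and all weights equal $1$;
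(ii) $h$ is an even function, and each output has the weights $1,\dots,r$.
\end{Proposition}

\paragraph{Our approach: critical points and transcendence}
A pair of outputs is a fixed polynomial map applied to a Gaussian vector with unknown covariance. Its moments give the expansion of its Fourier transform at zero. We continue the transform to infinity, where it reveals weighted sums of the Gaussian density over complex critical points. These sums are nonlinear in the covariance. However, if identifiability failed, it would fail for algebraic parameters. The Lindemann--Weierstrass theorem then lets us replace each exponential by its exponent, and the equations become linear. For $z^p$ there is only one critical point, so we recover Taylor coefficients of the density there instead.

\section{Warm Up: two-layer Generator with Morse Activations}

Consider two outputs of an orthonormal generator, divided by $\A$:
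\[
X=\sum_a\alpha_ah(g_a),\qquad Y=\sum_b\beta_bh(y_b),\qquad (g,y)\sim\N(0,\Sigma),\quad \Sigma=\begin{pmatrix}I&P\\P^T&I\end{pmatrix}.
\]
The parameter $\theta=(\alpha,\beta,P)$ lies in the compact convex set $\Omega$ defined by $0\le\alpha_1\le\dots\le\alpha_r\le1$, the same inequalities for $\beta$, and $\|P\|\le1$. Let $\gap(\theta)$ be the minimum of $\alpha_1$, $\beta_1$, the consecutive differences of $\alpha$ and of $\beta$, and $\lambda_{\min}(\Sigma)$. Robustness gives $\gap(\theta)\ge\tau\sigma^2/\A$. By Wick's formula, each moment $M_{ij}(\theta)=\E X^iY^j$ is a polynomial in $\theta$.

\subsection{Identifiability with Polynomial Discriminator}

We treat global and infinitesimal identifiability together. Let $\theta,\tilde\theta\in\Omega$, and let $e$ be a unit vector with $\tilde\theta-\theta=\|\tilde\theta-\theta\|e$. For a function $f$ of the parameter, put
\[
\Delta f=\int_0^1\nabla f(\theta+u(\tilde\theta-\theta))\cdot e\,du .
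\]
This is a difference quotient if $\tilde\theta\ne\theta$, and a directional derivative if $\tilde\theta=\theta$.

\begin{Definition}
The triple $(\theta,\tilde\theta,e)$ is a \emph{collision} if $\Delta M_{ij}=0$ for all $i,j$. It is \emph{regular} if $\gap(\theta)$ and $\gap(\tilde\theta)$ are positive.
\end{Definition}
Since $\Delta\theta=e\ne0$, we rule out a collision by deriving $\Delta\theta=0$.

\subsubsection{Intra-component Moment Analysis}
\begin{Theorem}\label{thm:intra}
For any $h$, every regular collision has $\Delta\alpha=\Delta\beta=0$.
\end{Theorem}

\subsubsection{Inter-component Moment Analysis}
\begin{Theorem}\label{thm:inter}
If $h$ is Morse, there is no regular collision.
\end{Theorem}

\subsection{Sample Complexity}
The absence of collisions implies a Lipschitz bound for the inverse of the moment map.

\begin{Theorem}\label{thm:stable}
There is $q=q(p,r)$ with the following property. Let $\Psi\ge0$ be a continuous semialgebraic function on $\Omega^2$ that vanishes at every collision. Then there are $c,K_0>0$ such that, on $\Omega^2$,
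\[
\max_{i+j\le q}|M_{ij}(\tilde\theta)-M_{ij}(\theta)|\ \ge\ c\,\Psi(\theta,\tilde\theta)^{K_0}\,\|\tilde\theta-\theta\| .
\]
\end{Theorem}
For Morse $h$ we take $\Psi=\gap(\theta)\gap(\tilde\theta)$. Each block of $V^{*T}V^*$ can therefore be estimated at rate $N^{-1/2}$, with a constant independent of $d$ and $D$. Appendix~\ref{app:alg} assembles the blocks.

\section{Extension to General Directions and to Power Activations}

To drop orthogonality, take $\theta=(\alpha,\beta,\Sigma)$, where $\Sigma$ is any positive semidefinite matrix with unit diagonal. Call the enlarged parameter set $\Omega'$. In the minimum that defines $\gap$, include $|X(c)-X(c')|$ and $|Y(c)-Y(c')|$ for all distinct $c,c'\in\Crit^r$. Theorem~\ref{thm:stable} holds on $\Omega'$ with the same proof.

\begin{Theorem}\label{thm:nonorth}
If $h$ is Morse, there is no regular collision in $\Omega'$.
\end{Theorem}

Now return to $\Omega$, and let $h=z^p$ with $p$ odd. The vectors
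\[
u_m(P,\beta)=\E_{y\sim\N(0,I-P^TP)}\big[Y(y)^m\,y\big]\in\R^r
\]
are polynomial in $(P,\beta)$. Choose $m_0$ so that the $r\times r$ minors of $(u_0,\dots,u_{m_0})$ generate the same ideal as the $r\times r$ minors of the whole sequence. Put
\[
\chi(P,\beta)=(\det P)^2+\det\sum_{m\le m_0}u_mu_m^T .
\]
By the Cauchy--Binet formula, $\chi>0$ exactly when $P$ is invertible or the vectors $u_m$, $m\ge0$, span $\R^r$.

\begin{Theorem}\label{thm:power}
If $h=z^p$ with $p$ odd, every regular collision has $\chi(P,\beta)=0$.
\end{Theorem}

\begin{Theorem}\label{thm:chi}
In cases (III) and (IV), $\chi(V_k^{*T}V_l^*,\alpha_l^*/\A)\ge1/L_0$ for all $k<l$. Here $L_0$ has the same form as $L$, with an exponent depending only on $p$ and $r$, and $K$ is any sufficiently large constant. In case (IV) this holds with probability at least $1-D^2\delta$.
\end{Theorem}

\section{Discussion}

For Morse activations, moment matching learns every robust orthonormal two-layer generator. Several points remain open. Our constants $q$ and $K$ are not explicit, so the result concerns constant $r$ and $p$, like the main theorem of \cite{LD}. Part (a) asks that the learner lie in the same class as the target, which that theorem does not ask. For odd powers we have not excluded collisions on the algebraic set $\chi=0$. We do not treat other non-Morse activations, such as the Chebyshev polynomial of degree five. Finally, our algorithm solves small polynomial systems, and we do not know whether gradient training finds the same solutions.

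\appendix

\section{The Generic Condition and Other Forms of Generators}

\begin{proof}[Proof of Proposition~\ref{prop:ce}]
For even $p$, every entry is zero by parity. For odd $p$, Gaussian integration by parts in $\omega_2$ and in $\omega_1$ gives
\[
\lambda_1\E[\omega_1^{p-1}\omega_2Q^m]=mp\lambda_1\lambda_2\,\E[\omega_1^{p-1}\omega_2^{p-1}Q^{m-1}]=\lambda_2\E[\omega_1\omega_2^{p-1}Q^m]
\]
for all $m\ge1$. So two different rows are linearly dependent.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cycle}]
Subtract a constant from $h$ so that its Gaussian mean is zero. Place the outputs on a cycle of even length $D>\max(q,2)$. Let $d=rD$ and $0<\rho<1/2$.

In (i), let the first generator have $V_k^TV_{k+1}=\rho I_2$ on every edge, and let all other off-diagonal blocks vanish. For the second generator, swap the two columns of the block on the closing edge. In (ii), correlate only the first neurons of neighbouring outputs, with correlation $\rho$. For the second generator, use $-\rho$ on the closing edge. All these Gram matrices are positive definite, and $\sigma_{\min}((V_k,V_l))^2\ge1-\rho$. Once any output is deleted, the change can be undone by relabelling neurons in (i), or by negating directions in (ii). Hence all moments of order less than $D$ agree.

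For standard Gaussians $z_k$ with correlations $\rho_e$ on the edges of the cycle and no others, Wick's formula reads
\[
\E\prod_kh(z_k)=\sum_{n\in\mathbb N^D}\ \prod_e\frac{\rho_e^{n_e}}{n_e!}\ \prod_k\E\,h^{(n_{k-1}+n_k)}(z_k).
\]
Expand $\E\prod_kG_k$ by choosing one neuron in each output. The values for the two generators differ by twice a part of this sum with all $\rho_e=\rho$. In (i) it is the part with all $n_e>0$. In (ii) it is the part with $n_e$ odd on the closing edge. Each nonzero term of degree $pD/2$ in $\rho$ has $n_{k-1}+n_k=p$ for all $k$, and is therefore positive. The term $n=(1,p-1,1,p-1,\dots)$ occurs in both cases. So the difference is a nonzero polynomial in $\rho$, and we choose $\rho$ outside its roots.
\end{proof}

\section{Omitted Proofs in Sections 5 and 6}

\subsection{Some Standard Facts}
\begin{enumerate}
\item[(F1)] If $x_1,\dots,x_n$ are distinct positive numbers and $\sum_jc_jx_j^m=0$ for infinitely many $m\in\mathbb N$, then all $c_j=0$. (Consider the largest $x_j$ with $c_j\neq0$.) Also, the functions $e^{ws}$, $w\in\mathbb C$, are linearly independent over $\mathbb C(s)$.
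\item[(F2)] A nonempty semialgebraic set defined over $\mathbb Q$ contains a point with real algebraic coordinates (Tarski--Seidenberg, \cite{BCR}).
\item[(F3)] If $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_1=0$ implies $f_2=0$, then $|f_1|\ge c|f_2|^{K_0}$ for some $c,K_0>0$ (\L ojasiewicz, \cite[Corollary 2.6.7]{BCR}).
\item[(F4)] The numbers $e^a$, $a\in\overline{\mathbb Q}$, are linearly independent over the field $\overline{\mathbb Q}$ of algebraic numbers (Lindemann--Weierstrass, \cite[Theorem 1.4]{Bak}).
\item[(F5)] Let $\nu>0$, and let $\Phi$ be holomorphic for $0<|t|<1$ in a sector of opening greater than $\nu\pi$ on the Riemann surface of $\log t$. If $|\Phi(t)|\le C^{m+1}m!^\nu|t|^m$ there for all $m$, then $\Phi=0$ (Watson, \cite[Chapter 4]{Bal}).
\item[(F6)] A nonzero polynomial $f$ of degree at most $k$ in standard Gaussians satisfies $\Pr[|f|\le u\|f\|_{L^2}]\le Cku^{1/k}$, with $C$ absolute \cite{CW}.
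\end{enumerate}

\begin{Lemma}\label{lem:alg}
If some Morse activation has a regular collision in $\Omega$ or in $\Omega'$, then there is such an example in which $\theta,\tilde\theta,e$ and the coefficients of $h$ are algebraic.
\end{Lemma}
\begin{proof}
Each $\Delta M_{ij}$ is a polynomial with rational coefficients in $\theta,\tilde\theta,e$ and the coefficients of $h$. By the Hilbert basis theorem, there is $q=q(p,r)$ such that those with $i+j\le q$ generate the ideal of all of them. The remaining conditions are semialgebraic over $\mathbb Q$. Apply (F2).
\end{proof}

\subsection{From Moments to Critical Points}

Replacing $h$ by $-h$ negates all outputs, so we assume that $h$ has a positive leading coefficient. Consider finitely many triples $(Z_j,F_j,k_j)$. Here $Z_j(x)=\sum_{a=1}^n\gamma_{ja}h(x_a)$ with $\gamma_{ja}>0$, the function $F_j$ is a polynomial times a centred nondegenerate Gaussian density on $\R^n$, and $k_j\in\{0,1\}$. Assume the identity of formal power series
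\begin{equation}\label{eq:formal}
\sum_js^{k_j}\sum_{m\ge0}\frac{s^m}{m!}\int_{\R^n}Z_j^mF_j\,dx=0 .
\end{equation}
For $\vartheta\in\R$ and $0<\epsilon\le\pi/(2p)$, let the contour $\mathcal C_\vartheta$ come in to $0$ along $-e^{i(-1)^p\epsilon-i\vartheta/p}\R_+$ and leave along $e^{i\epsilon-i\vartheta/p}\R_+$. For $t=|t|e^{i\vartheta}$ put
\[
\Phi(t)=\sum_j(it)^{k_j}\int_{\mathcal C_\vartheta^n}e^{itZ_j}F_j\,dx .
\]
On $\mathcal C_\vartheta$ we have $\operatorname{Re}(itz^p)=-|t||z|^p\sin p\epsilon$. The functions $F_j$ are entire and of size $e^{O(1+|x|^2)}$, and $p\ge3$. So the integrals converge. By Cauchy's theorem they do not depend on $\epsilon$, and the contour may be held fixed under small changes of $t$. Thus $\Phi$ is holomorphic on the Riemann surface of $\log t$.

\begin{Lemma}\label{lem:fourier}
Under \eqref{eq:formal}, $\Phi=0$.
\end{Lemma}
\begin{proof}
Let $|\vartheta|\le(p-1)\pi/4$, so that $\cos(2\vartheta/p)\ge\sin(\pi/(2p))>0$. For a small fixed $\epsilon$, each $F_j$ then has uniform Gaussian decay on $\mathcal C_\vartheta^n$. The same holds on the contours obtained by scaling $(\epsilon,\vartheta)$ down to $(0,0)$. Hence the integrals in \eqref{eq:formal} may be taken over $\mathcal C_\vartheta^n$. On that contour,
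\[
\int|Z_j|^m|F_j|\,|dx|\le C^{m+1}m!^{p/2}\qquad\text{and}\qquad \operatorname{Re}(itZ_j)\le C|t| .
\]
Expand the exponentials, using $|e^w-\sum_{l<m}w^l/l!|\le|w|^m\max(1,e^{\operatorname{Re}w})/m!$. The Taylor terms cancel by \eqref{eq:formal}. This leaves $|\Phi(t)|\le C^{m+1}m!^{p/2-1}|t|^m$ for $|t|<1$, with a larger $C$. The sector has opening $(p-1)\pi/2>(p/2-1)\pi$. So $\Phi$ vanishes there by (F5), and everywhere by analytic continuation.
\end{proof}

\begin{Lemma}\label{lem:crit}
Assume \eqref{eq:formal}, let $h$ be Morse, and let $k=\max_jk_j$. There are a set $E\subseteq\Crit$ with $|E|\ge2$ and numbers $w_z$, $z\in E$, with $w_z^2=1/h''(z)$, such that for every $u\in\mathbb C$,
\begin{equation}\label{eq:crit}
\sum_{j:\,k_j=k}\ \prod_a\gamma_{ja}^{-1/2}\sum_{c\in E^n:\,Z_j(c)=u}w_cF_j(c)=0,\qquad\text{where } w_c=\prod_aw_{c_a}.
\end{equation}
\end{Lemma}
\begin{proof}
Put $\zeta=-ie^{i\vartheta}$, so that $it=-|t|\zeta$. By excluding finitely many $\vartheta$ modulo $2\pi$, we arrange two things. The slits $h(z)+\bar\zeta[0,\infty)$, $z\in\Crit$, are disjoint. Distinct numbers $u$ of the form $Z_j(c)$, $c\in\Crit^n$, have distinct values of $\operatorname{Re}\zeta u$.

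\emph{Thimbles.} The thimble of $z\in\Crit$ is the real-analytic curve $\psi_z:\R\to\mathbb C$ defined by $\psi_z(0)=z$ and $\zeta(h(\psi_z(\xi))-h(z))=\xi^2$. We have $\psi_z'(0)^2=2/(\zeta h''(z))$. At infinity $\psi_z=O(|\xi|^{2/p})$, and $\psi_z'$ is bounded. Different thimbles are disjoint because their slits are.

For large $R$, the set $\{\operatorname{Re}\zeta h>R\}$ has $p$ components, called valleys, which we number cyclically. Each is mapped by $h$ bijectively onto the same half-plane. Consider a loop that leaves this half-plane along a slit, circles the endpoint and returns. Its monodromy exchanges the two valleys at the ends of the corresponding thimble and fixes the others. These loops generate the monodromy group of $h$, which is transitive. So the $p-1$ thimbles are the edges of a spanning tree on the valleys.

The ends of $\mathcal C_\vartheta$ lie in a pair of valleys $\{v,v+\lfloor p/2\rfloor\}$. Adding $2\pi$ to $\vartheta$ shifts $v$ by one and does not change the thimbles. These pairs cannot all be edges of the tree. For odd $p$ there are $p$ of them. For even $p$ any two of them interlace, so their thimbles would cross. Fix $\vartheta$ for which the pair is not an edge, and let $E$ index the edges of the path in the tree that joins it. Then $|E|\ge2$. Orient these thimbles along the path, and define $w_z$ by $\psi_z'(0)=\sqrt{2/\zeta}\,w_z$.

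\emph{Asymptotics.} By Cauchy's theorem we may replace $\mathcal C_\vartheta$, in each variable, by the sum of these thimbles. In the term indexed by $j$ and $c\in E^n$, substitute $x_a=\psi_{c_a}(\xi_a/\sqrt{\gamma_{ja}})$. Then $itZ_j=itZ_j(c)-|t|\|\xi\|^2$. In polar coordinates the integral becomes
\[
e^{itZ_j(c)}\int_0^\infty e^{-|t|\rho^2}f_{j,c}(\rho)\,d\rho,\qquad
f_{j,c}(\rho)=C_0\prod_a\gamma_{ja}^{-1/2}\,w_cF_j(c)\,\rho^{n-1}+O(\rho^n).
\]
Here $C_0\ne0$ is common to all terms, and $f_{j,c}$ is real-analytic on $\R$ and bounded by $e^{o(\rho^2)}$ at infinity. Dividing such an integral by $|t|$ replaces $f_{j,c}$ by $2\rho\int_0^\rho f_{j,c}$, which is $O(\rho^{n+1})$. Therefore
\[
0=(it)^{-k}\Phi(t)=\sum_ue^{-|t|\zeta u}\int_0^\infty e^{-|t|\rho^2}f_u(\rho)\,d\rho ,
\]
where $f_u$ is real-analytic and $[\rho^{n-1}]f_u$ is $C_0$ times the left side of \eqref{eq:crit}. If $f_u\not\equiv0$, its integral is asymptotic to a nonzero multiple of a power of $|t|$ as $|t|\to\infty$. Among such $u$, the one with the least $\operatorname{Re}\zeta u$ would dominate the sum. Hence every $f_u$ vanishes.
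\end{proof}

\subsection{Proof of Theorem \ref{thm:intra}}
Let $\varkappa_m$ be the cumulants of $h(z)$, $z\sim\N(0,1)$. Infinitely many are nonzero. Otherwise $\sum_m\E h(z)^ms^m/m!$ would be the exponential of a polynomial, whereas $\E h(z)^{2m}\ge c^mm^{pm}$ and $p\ge3$ make this series diverge.

The $m$-th cumulant of $X$ is $\varkappa_m\sum_a\alpha_a^m$, and it is a polynomial in the moments. So $\Delta\sum_a\alpha_a^m=0$ for infinitely many $m$. If $\tilde\theta\ne\theta$, (F1) shows that $\alpha$ and $\tilde\alpha$ have the same entries, and both are sorted. If $\tilde\theta=\theta$, then $\sum_a\alpha_a^{m-1}\Delta\alpha_a=0$, and (F1) applies again. The same argument works for $\beta$. \qed

\subsection{Proof of Theorem \ref{thm:inter}}
For $\|P\|<1$, the density of $(g,y)$ is $\varphi=(2\pi)^{-r}\kappa e^{-Q}$, where $\kappa=(\det\Sigma)^{-1/2}$ and
\begin{equation}\label{eq:Q}
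\begin{gathered}
Q=\tfrac12g^TAg+\tfrac12y^TBy-g^TCy,\\
A=(I-PP^T)^{-1},\qquad B=(I-P^TP)^{-1},\qquad C=AP .
\end{gathered}
\end{equation}
The singular value decomposition gives $P=2C(I+(I+4C^TC)^{1/2})^{-1}$, a smooth function of $C$. So $\Delta C=0$ implies $\Delta P=0$. By Theorem~\ref{thm:intra}, every regular collision satisfies
\begin{equation}\label{eq:coll}
\int X^iY^j\,\Delta\varphi=0\qquad\text{for all }i,j,
\end{equation}
and to reach a contradiction it suffices to show that $\Delta C=0$.

By Lemma~\ref{lem:alg} we may assume that the collision and $h$ are algebraic. Choose $\mu>0$ so that the value of $X+\mu Y$ at a point of $\Crit^{2r}$ determines the values of both $X$ and $Y$. Only finitely many $\mu$ are excluded. Lemma~\ref{lem:crit}, applied to $X+\mu Y$, gives
\begin{equation}\label{eq:level}
\sum_{c\in E^{2r}:\ X(c)=u,\ Y(c)=v}w_c\,\Delta(\kappa e^{-Q})(c)=0\qquad\text{for all }u,v\in\mathbb C .
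\end{equation}
Write
\[
\langle f\rangle=\sum_{c\in E^{2r}}w_cf(c)e^{sX(c)+tY(c)},\qquad S_k(s)=\sum_{z\in E}w_zz^ke^{sh(z)} .
\]
Then $\langle1\rangle=\prod_aS_0(\alpha_as)\prod_bS_0(\beta_bt)$, which is not identically zero because the critical values are distinct.

Each equation \eqref{eq:level} is a linear relation with algebraic coefficients among exponentials of algebraic numbers. By (F4), it stays true if every $e^a$ is replaced by $1$, and also if every $e^a$ is replaced by $a$. Suppose that $\tilde\theta\neq\theta$. The first replacement gives $(\tilde\kappa-\kappa)\langle1\rangle=0$, so $\tilde\kappa=\kappa$. The second then gives $\langle\Delta Q\rangle=0$. If instead $\tilde\theta=\theta$, then $\Delta(\kappa e^{-Q})=(\Delta\kappa-\kappa\Delta Q)e^{-Q}$, and the first replacement gives $\kappa\langle\Delta Q\rangle=\Delta\kappa\,\langle1\rangle$. In both cases $\langle\Delta Q\rangle/\langle1\rangle$ is constant.

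On the other hand, the weights in $\langle\cdot\rangle$ are products over the coordinates. With $T=S_1/S_0$, \eqref{eq:Q} therefore gives
\[
\frac{\langle\Delta Q\rangle}{\langle1\rangle}=f_1(s)+f_2(t)-\sum_{a,b}\Delta C_{ab}\,T(\alpha_as)\,T(\beta_bt)
\]
for some meromorphic $f_1,f_2$. The function $T$ is not rational. If it were, the identity $\sum_zw_z(z-T(s))e^{sh(z)}=0$ and (F1) would force $T\equiv z$ for every $z\in E$, although $|E|\ge2$. So the set $\mathcal I$ of those $i\ge1$ for which the Laurent coefficient $[s^i]T$ is nonzero is infinite. The coefficient of $s^it^j$ gives $\sum_{a,b}\Delta C_{ab}\alpha_a^i\beta_b^j=0$ for all $i,j\in\mathcal I$. Two applications of (F1) yield $\Delta C=0$. \qed

\subsection{Proof of Theorem \ref{thm:stable}}
Take $q$ from the proof of Lemma~\ref{lem:alg}. The triples $(\theta,\tilde\theta,e)$ form a compact semialgebraic set. On it, $\max_{i+j\le q}|\Delta M_{ij}|$ vanishes only at collisions, where $\Psi=0$. By (F3), this maximum is at least $c\Psi^{K_0}$. Multiply by $\|\tilde\theta-\theta\|$. \qed

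\subsection{Proof of Theorem \ref{thm:nonorth}}
Take an algebraic regular collision, by Lemma~\ref{lem:alg}. Choose $\mu>0$ with $\mu\beta_r<\alpha_1$ and $\mu\tilde\beta_r<\tilde\alpha_1$, such that $Z=X+\mu Y$ and $\tilde Z=\tilde X+\mu\tilde Y$ are injective on $\Crit^{2r}$. Regularity in $\Omega'$ makes this possible. Put $\gamma=(\alpha,\mu\beta)$. We first show that $\Delta\gamma=0$.

If $\tilde\theta\ne\theta$, apply Lemma~\ref{lem:crit} to $(Z,\varphi,0)$ and $(\tilde Z,-\tilde\varphi,0)$. The densities have no complex zeros, so $Z(E^{2r})=\tilde Z(E^{2r})$. With $U(s)=|E|^{-1}\sum_{z\in E}e^{sh(z)}$, this says that $\prod_aU(\gamma_as)=\prod_aU(\tilde\gamma_as)$. By the argument used for $T$, the function $U'/U$ is not rational. So $\log U$ has infinitely many nonzero Taylor coefficients, and infinitely many power sums of $\gamma$ and $\tilde\gamma$ agree. By (F1) and the ordering, $\gamma=\tilde\gamma$.

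If $\tilde\theta=\theta$, apply the lemma to $(Z,\varphi\,\Delta Z,1)$ and $(Z,\Delta\varphi,0)$. It gives $\sum_a\Delta\gamma_a\,h(c_a)=0$ on $E^{2r}$. Changing one coordinate of $c$ shows that $\Delta\gamma=0$.

Now \eqref{eq:coll} holds. Lemma~\ref{lem:crit} and the injectivity of $Z$ give $\Delta\varphi=0$ on $E^{2r}$, for some $E$ with $|E|\ge2$. Hence $x^T\Delta(\Sigma^{-1})x$ is constant on $E^{2r}$. This is immediate if $\tilde\theta=\theta$, and follows from (F4) otherwise. Taking differences in two coordinates shows that $\Delta(\Sigma^{-1})$ is diagonal. The matrix $\Delta\Sigma$ has zero diagonal, and $\Delta(\Sigma^{-1})=-\Sigma^{-1}(\Delta\Sigma)\tilde\Sigma^{-1}$. Therefore
\[
0=-\operatorname{tr}\big(\Delta\Sigma\,\Delta(\Sigma^{-1})\big)=\|\Sigma^{-1/2}(\Delta\Sigma)\tilde\Sigma^{-1/2}\|_F^2 .
\]
So $\Delta\theta=0$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:power}}
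Here $h=z^p$ with $p$ odd, and $\nu=p/2-1$. For $z\sim\N(0,1)$, define the formal series $\phi_j(s)=\sum_n\E[z^{j+pn}]s^n/n!$.

\begin{Lemma}\label{lem:indep}
If $0<\alpha_1<\dots<\alpha_r$, the products $\prod_a\phi_{j_a}(\alpha_as)$ with $0\le j_a\le p-2$ are linearly independent over $\R[s]$.
\end{Lemma}
\begin{proof}
Rescale so that $\alpha_r=1$, and write a relation as $\sum_{j=0}^{p-2}f_j\phi_j=0$. Here each $f_j$ is an $\R[s]$-combination of products over $a<r$. By induction on $r$, it suffices to show that every $f_j$ is zero. With $c=p^{p/2}$, Stirling's formula gives
\[
a_{j,n}:=\E|z|^{j+pn}/n!\ \sim\ C_j\,c^n\,n!^\nu\,n^{j/2-p/4},\qquad C_j>0 .
\]
Since $\alpha_a<1$ for $a<r$ and $k!\,l!\le(k+l)!$, there is $\rho<1$ with $|[s^k]f_j|\le C(\rho c)^kk!^\nu$.

For $f_j\ne0$, let $k_j$ be its order of vanishing and $b_j$ its first nonzero coefficient. We claim that, as $n\to\infty$,
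\begin{equation}\label{eq:bender}
[s^n](f_j\phi_j)=a_{j,n}\,n^{-\nu k_j}\big(c^{-k_j}b_j\,\mathbf 1\{j+p(n-k_j)\text{ even}\}+o(1)\big).
\end{equation}
The main term is the term $k=k_j$ of the convolution. For $k_j\le k\le n$, use $(n+1)/(n-k+1)\le k+1$ and $\binom nk\binom k{k_j}\ge\binom n{k_j}$ to get
\[
\frac{|[s^k]f_j|\,a_{j,n-k}}{a_{j,n}\,n^{-\nu k_j}}\le C\rho^k(k+1)^{p/4}\,n^{\nu k_j}\binom nk^{-\nu}\le C'\rho^k(k+1)^{p/4+\nu k_j}.
\]
The middle expression tends to zero for each fixed $k>k_j$, and the last one is summable. Dominated convergence proves \eqref{eq:bender}.

Suppose that some $f_j$ is nonzero. Up to constants and a factor common to all $j$, the scale in \eqref{eq:bender} is $n^{e_j/2}$, where $e_j=j-(p-2)k_j$. If $f_0\ne0$, then $\phi_0(0)=1$ and the relation force $k_j\le k_0$ for some $j\ge1$, so $e_0<e_j$. The numbers $e_j$ with $1\le j\le p-2$ are distinct modulo $p-2$. So exactly one $j$ maximizes $e_j$. Since $p$ is odd, its indicator in \eqref{eq:bender} equals $1$ for infinitely many $n$. For large such $n$ its term dominates all others, which contradicts the relation.
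\end{proof}

Let $\mathcal L$ be the following set of linear functionals on power series $F(g)$. It contains the coefficients $[g^{\mathbf j}]F$ with all $j_a\le p-2$. If $p=3$, it also contains
\[
\ell_a(F)=\frac2{\alpha_a}[g_a^4]F+\sum_{a'\ne a}\frac1{\alpha_{a'}}[g_ag_{a'}^3]F,\qquad a\in[r].
\]
Call $F$ \emph{null} if every functional in $\mathcal L$ vanishes on it.

\begin{Lemma}\label{lem:null}
Let $0<\alpha_1<\dots<\alpha_r$, and let $F$ be a polynomial times $e^{-\|g\|^2/2}$. If $\int X^mF=0$ for all $m$, then $F$ is null.
\end{Lemma}
\begin{proof}
Put $T_a=\partial_a+ps\alpha_ag_a^{p-1}$. For a polynomial $f$,
\[
g_a^{p-1}fe^{-\|g\|^2/2}=(ps\alpha_a)^{-1}\big[T_a(fe^{-\|g\|^2/2})+(g_af-\partial_af)e^{-\|g\|^2/2}\big].
\]
The polynomial in the last term has lower degree than $g_a^{p-1}f$. Iterating gives a finite expansion
\[
F=\sum_{\mathbf j:\ j_a\le p-2}c_{\mathbf j}(1/s)\,g^{\mathbf j}e^{-\|g\|^2/2}+\sum_a\sum_{k\ge1}s^{-k}\,T_aF_{a,k},
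\]
where the $c_{\mathbf j}$ are polynomials and each $F_{a,k}$ is a polynomial in $g$ times $e^{-\|g\|^2/2}$. Integrate term by term against the formal series $e^{sX}$. The left side gives zero by hypothesis, and each $T_aF_{a,k}$ gives zero by parts. Lemma~\ref{lem:indep} then shows that every $c_{\mathbf j}$ vanishes. The coefficients of $s^0$ and $s^{-1}$ now read
\[
F=p\sum_a\alpha_ag_a^{p-1}F_{a,1},\qquad \sum_a\partial_aF_{a,1}=-p\sum_a\alpha_ag_a^{p-1}F_{a,2}.
\]
The first identity gives $[g^{\mathbf j}]F=0$ whenever all $j_a\le p-2$. For $p=3$ it also gives $\ell_a(F)=3[g_a]\sum_{a'}\partial_{a'}F_{a',1}$, and this vanishes by the second identity.
\end{proof}

\begin{Lemma}\label{lem:quad}
Let $A,\tilde A$ be positive definite and let $H$ be symmetric.
(i) If $\tilde\kappa e^{-g^T\tilde Ag/2}-\kappa e^{-g^TAg/2}$ is null and $\kappa>0$, then $\tilde\kappa=\kappa$ and $\tilde A=A$.
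(ii) If $(c+g^THg)e^{-g^TAg/2}$ is null, then $c=0$ and $H=0$.
\end{Lemma}
\begin{proof}
For $p\ge5$, read off the coefficients of degree at most two. For $p=3$, the coefficients of $1$ and of $g_ag_{a'}$, $a\ne a'$, settle everything except the diagonals. In (i), put $x_a=(\tilde A_{aa}-A_{aa})/\alpha_a$. The quartic part is $\frac\kappa8[(g^T\tilde Ag)^2-(g^TAg)^2]$, on which $\ell_a$ equals $\frac\kappa4((A+\tilde A)x)_a$. In (ii), put $x_a=H_{aa}/\alpha_a$. The quartic part is $-\frac12(g^THg)(g^TAg)$, on which $\ell_a$ equals $-(Ax)_a$. In both cases positive definiteness gives $x=0$.
\end{proof}

\begin{Lemma}\label{lem:taylor}
Let $\beta_b>0$, and put $\rho=(\beta_b^{-1/p})_b$ and $R=\operatorname{diag}(\rho)^2$. Let $F(y)$ be a finite sum of polynomials times centred nondegenerate Gaussian densities, with Taylor expansion $F(0)+v\cdot y+y^THy+\cdots$. If $\int Y^mF=0$ for all $m$, then
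\[
F(0)=0,\qquad v\cdot\rho=0,\qquad \operatorname{tr}(HR)=c_p\,\rho^TH\rho,
\]
where $c_p$ depends only on $p$.
\end{Lemma}
\begin{proof}
Apply Lemma~\ref{lem:fourier} with $t=u^{-p}>0$, and substitute $y_b=u\rho_b\xi_b$. This gives
\[
\int_{\mathcal C_0^r}e^{i\sum_b\xi_b^p}\,F(u\rho_1\xi_1,\dots,u\rho_r\xi_r)\,d\xi=0 .
\]
The left side is entire in $u$, so its Taylor coefficients vanish. Taking $\epsilon=\pi/(2p)$, we compute $\Lambda_k=\int_{\mathcal C_0}z^ke^{iz^p}dz$:
\[
\Lambda_0=\tfrac2p\Gamma(\tfrac1p)\cos\tfrac\pi{2p},\qquad
\Lambda_1=\tfrac{2i}p\Gamma(\tfrac2p)\sin\tfrac\pi p,\qquad
\Lambda_2=\tfrac2p\Gamma(\tfrac3p)\cos\tfrac{3\pi}{2p}.
\]
Up to powers of $\Lambda_0>0$, the first three Taylor coefficients are $F(0)$, $\Lambda_1\,v\cdot\rho$ and $\Lambda_1^2\rho^TH\rho+(\Lambda_0\Lambda_2-\Lambda_1^2)\operatorname{tr}(HR)$. The lemma follows because $\Lambda_1^2<0\le\Lambda_0\Lambda_2$.
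\end{proof}

We can now prove the theorem. Take a regular collision, so that \eqref{eq:Q} and \eqref{eq:coll} apply. The marginal law of $g$ is standard for every $P$, so $\int Y^m\Delta\varphi\,dy$ is a polynomial times $e^{-\|g\|^2/2}$. It is null by Lemma~\ref{lem:null}. Differentiating under the integral, we find that for each $\ell\in\mathcal L$ the function $F_\ell(y)=\ell(\Delta\varphi(\cdot,y))$ satisfies
\begin{equation}\label{eq:ell}
\int Y^mF_\ell\,dy=0\qquad\text{for all }m .
\end{equation}
Lemma~\ref{lem:taylor} applies to each $F_\ell$. Its first conclusion says that $\Delta\varphi(\cdot,0)$ is null. By Lemma~\ref{lem:quad}, $\Delta\kappa=0$ and $\Delta A=0$. Exchanging the two outputs gives $\Delta B=0$. Hence
\begin{equation}\label{eq:reduced}
\Delta\varphi=(2\pi)^{-r}\kappa\,e^{-g^TAg/2}\,e^{-y^TBy/2}\,\Delta\big(e^{g^TCy}\big).
\end{equation}
Assume that $\chi(P,\beta)>0$. We derive the contradiction $\Delta P=0$.

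Suppose first that the $u_m$ span $\R^r$. Take $\ell=[g_a]$ in \eqref{eq:ell}. By \eqref{eq:reduced}, the $a$-th row of $\Delta C$ is orthogonal to every $u_m$. So $\Delta C=0$ and $\Delta P=0$.

Suppose next that $P$ is invertible. The second conclusion of Lemma~\ref{lem:taylor}, with $\ell=[g_a]$, gives $\Delta(C\rho)=0$. Thus $\Delta\big((g^TC\rho)^2\big)=0$. The third conclusion now says that $g^T\Delta(CRC^T)g\,e^{-g^TAg/2}$ is null, so $\Delta(CRC^T)=0$ by Lemma~\ref{lem:quad}(ii). Since $\Delta A=0$ and $C=AP$, we have
\[
\Delta(PP^T)=0,\qquad \Delta(PRP^T)=0,\qquad \Delta(P\rho)=0 .
\]
The diagonal entries of $R$ are distinct, so any matrix commuting with $R$ is diagonal. If $\tilde\theta\ne\theta$, then $U=P^{-1}\tilde P$ is orthogonal, commutes with $R$ and fixes the positive vector $\rho$. So $U=I$. If $\tilde\theta=\theta$, then $U=P^{-1}\Delta P$ is antisymmetric and commutes with $R$. So $U=0$. \qed

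\subsection{Proof of Theorem \ref{thm:chi}}
\emph{Case (III).} If $\sigma_{\min}(P)\ge\sigma$, then $\chi\ge\sigma^{2r}$. Next let $P=0$, and let $\beta$ have distinct positive entries. If $v$ is orthogonal to every $u_m$, then Lemma~\ref{lem:null}, applied to $Y$ and $(v\cdot y)e^{-\|y\|^2/2}$, gives $v=0$. So $\chi(0,\beta)>0$. By (F3), $\chi(0,\beta)\ge c(\tau/\A)^{K_0}$ for robust weights. Since $\chi$ is Lipschitz on $\Omega$, half of this bound persists for $\|P\|\le1/L$ when $K$ is large.

\emph{Case (IV).} Fix $P$ with $\|P\|<1$. We claim that $\chi(P,\cdot)$ is a nonzero polynomial. Otherwise the $u_m$ have rank less than $r$ over the field $\R(\beta)$, so some nonzero polynomial vector $v(\beta)$ is orthogonal to all of them. Lemma~\ref{lem:taylor}, applied to $(v(\beta)\cdot y)e^{-y^TBy/2}$, gives
\[
\sum_b\rho_b\,v_b(\rho_1^{-p},\dots,\rho_r^{-p})=0\qquad\text{for all }\rho\in(0,\infty)^r .
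\]
The exponent vectors in different summands lie in different classes modulo $p$. So $v=0$, and the claim follows.

By (F3), the coefficient vector of $\chi(P,\cdot)$ has norm at least $c(1-\|P\|)^{K_0}\ge c\sigma^{2K_0}$. Write the random weights as $\beta=(\bar\beta+\sigma\xi)/\A$ with $\xi$ standard Gaussian. The inverse substitution has coefficients of size at most $\A/\sigma$, and $\chi$ has bounded degree. So, as a polynomial in $\xi$, $\chi$ has $L^2$ norm at least $(\sigma/2\A)^{K_1}$. By (F6), $\chi\ge(\sigma\delta/2\A)^{K_2}$ with probability at least $1-\delta$. Here $K_1$ and $K_2$ depend only on $p$ and $r$. Sorting the neurons does not change $\chi$. A union bound over the pairs finishes the proof. \qed

\section{An Efficient Algorithm and the Proof of Theorem \ref{thm:main}}\label{app:alg}

In this section the exponent $K$ in $L$ may grow from line to line. Let $\dist(V,V^*)$ be the minimum of $\|V-OV^*\|_F$ over orthogonal $d\times d$ matrices $O$.

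\begin{Lemma}\label{lem:round}
For $V\in\R^{d\times Dr}$, put $\epsilon_0=\|V^TV-V^{*T}V^*\|_F$. Then
\[
\dist(V,V^*)^2\le\min\big\{\sqrt{2r\bar d}\,\epsilon_0,\ 2\epsilon_0^2/\lambda\big\}.
\]
If $V$ has unit columns, the generator $G$ with directions $V$ and any weights $\alpha$ satisfies
\[
W_2(G,G^*)\le C(h,r)\big(\A\,\dist(V,V^*)+\|\alpha-\alpha^*\|_F\big).
\]
\end{Lemma}
\begin{proof}
Let $S=V^TV$ and $S_*=V^{*T}V^*$. We have $\dist^2=\operatorname{tr}S+\operatorname{tr}S_*-2\|VV^{*T}\|_*$, and $\|VV^{*T}\|_*=\|S^{1/2}S_*^{1/2}\|_*\ge\operatorname{tr}(S^{1/2}S_*^{1/2})$. Hence
\[
\dist^2\le\|S^{1/2}-S_*^{1/2}\|_F^2\le\|S-S_*\|_* ,
\]
where the last step is the Powers--St{\o}rmer inequality \cite{PS}. The rank of $S-S_*$ is at most $2r\bar d$, which gives the first bound. The second follows from \cite[Lemma 5.4]{Tu}, which states that $\dist^2\le\epsilon_0^2/(2(\sqrt2-1)\lambda)$.

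For standard Gaussians $z,z'$ with correlation $\rho$, the Hermite expansion and the inequality $1-\rho^k\le k(1-\rho)$ give $\E(h(z)-h(z'))^2\le\E h'(z)^2\cdot\E(z-z')^2$. Replace $V^*$ by the optimal $OV^*$, which preserves the target law, and feed the same input to both generators. Write $\alpha h(z)-\alpha^*h(z')=(\alpha-\alpha^*)h(z)+\alpha^*(h(z)-h(z'))$, and apply Cauchy--Schwarz over the $r$ neurons of each output.
\end{proof}

\paragraph{Proof of (a).}
Apply Theorem~\ref{thm:stable} with $\theta$ a pair of target outputs. In cases (I) and (II) take $\Psi=\gap(\theta)\gap(\tilde\theta)$, which vanishes at collisions by Theorems~\ref{thm:inter} and~\ref{thm:nonorth}. In cases (III) and (IV) multiply $\Psi$ by $\chi(P,\beta)$, and use Theorems~\ref{thm:power} and~\ref{thm:chi}. In all cases,
\begin{equation}\label{eq:pair}
\|\tilde\theta-\theta\|\le L\max_{i+j\le q}|M_{ij}(\tilde\theta)-M_{ij}(\theta)|\qquad\text{whenever }\gap(\tilde\theta)\ge\tau\sigma^2/\A .
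\end{equation}
The neurons of each output are ordered by weight, so their labels agree across all pairs. Summing over pairs gives
\begin{equation}\label{eq:global}
\|\alpha-\alpha^*\|_F\le L\sqrt D\,\eta,\qquad \|V^TV-V^{*T}V^*\|_F\le LD\eta .
\end{equation}
Lemma~\ref{lem:round} now gives \eqref{eq:main}. The error in the weights is absorbed because $\eta\le1$ and $\lambda\le Dr/d\le D$. \qed

\paragraph{Proof of (b).}
The algorithm has four steps.
\begin{enumerate}
\item Divide the samples by $\A$. For each pair of outputs, estimate the moments of order at most $q$ by the median of means. The variances are bounded in terms of $h$ and $r$. So with probability $1-\delta$ all errors are at most $\eta=C\sqrt{\log(D/\delta)/N}$.
\item For each pair $k<l$, minimize the largest moment discrepancy over the compact set of $\tilde\theta$ with $\gap(\tilde\theta)\ge\tau\sigma^2/\A$. The set of minimizers is described by a real algebraic formula of constant size. A point within $\eta$ of it can be found with $\mathrm{polylog}(1/\eta)$ arithmetic operations \cite{Ren}.
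\item Assemble a symmetric estimate $\hat S$ of $V^{*T}V^*$ from these fits. Take the diagonal block and the weights of output $k$ from any pair that contains $k$, and multiply the weights by $\A$. By an eigendecomposition, compute a positive semidefinite matrix of rank at most $d$ nearest to $\hat S$ in Frobenius norm. Write it as $U^TU$ with $U\in\R^{d\times Dr}$.
\item Replace each block $U_k$ by a nearest matrix $V_k$ with orthonormal columns, or with unit columns in case (II). Return the resulting generator.
\end{enumerate}
The true parameter is feasible in Step 2, so every minimizer has moments within $2\eta$ of the true ones. By \eqref{eq:pair}, the bounds \eqref{eq:global} hold with $\hat S$ in place of $V^TV$. A nearest-point map onto a set at most doubles the distance to any point of that set. So \eqref{eq:global} also holds for $U^TU$, and $\dist(V,V^*)\le2\,\dist(U,V^*)$. By Lemma~\ref{lem:round}, the output satisfies \eqref{eq:main}. Substituting the value of $\eta$ gives the stated sample size. \qed

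\end{document}
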